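\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par}
\allowdisplaybreaks

\title{Communication Cost of Two-Database Symmetric Private Information Retrieval with Three Messages: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit symmetric private information retrieval (SPIR) with $N=2$ databases and $K=3$ messages of length $L$, under zero error and perfect privacy. Wang and Ulukus showed that the least download cost and common randomness are $3L$ and $2L$ at upload cost $2\log_2 3$, and $2L$ and $L$ at upload cost $4$, where upload is measured by the sizes of the query sets. We give a short, self-contained proof. All four lower bounds come from one line with two entropy inequalities, which compares the user's views in two retrievals of the same message. The proof also covers query sets of unequal sizes, and so yields the whole upload-download-randomness region for $N=2$, $K=3$.
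\end{abstract}

\section{Introduction}
Symmetric private information retrieval (SPIR) originates in \cite{GIKM}. There are $K$ messages of length $L$, and each of $N$ non-colluding databases holds all of them. A user must obtain one message, hide its choice from each database, and remain ignorant of the other messages. A scheme spends three resources: the queries (\emph{upload cost} $U$), the answers (\emph{download cost} $D$), and the randomness $\mathcal{R}$ shared by the databases.

In \cite{SJ}, download and randomness are minimized with upload left free; for $N=2$ the optimal values are $2L$ and $L$. In \cite{ZWSF}, upload is minimized with download left free. In \cite[Sec.~7.2]{PSI}, a scheme with $U=4$ and $D=2$ is given for two databases and three one-bit messages. In \cite{WU}, Wang and Ulukus study both costs together. Their main result is that, for $N=2$ and $K=3$, the optimal $(D,H(\mathcal{R}))$ is $(3L,2L)$ at $U=2\log_2 3$ and $(2L,L)$ at $U=4$ \cite[Thms.~2 and~3]{WU}.

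Their approach adapts the bipartite graph that \cite{LS} uses for conditional disclosure of secrets (CDS). At the first point, they select four nodes of this graph, condition the user's two answers on different sets of variables, expand into joint entropies, and recombine these by submodularity. Two further calculations bound the randomness; see \cite[(29)--(53)]{WU}. At the second point, they invoke the converse of \cite{SJ}. The same calculation is reused for random SPIR in \cite{RSPIR}, and we know of no shorter proof in the literature.

In this paper, we keep the user's two answers together as one variable $V$, and condition it on the pair of answers $V'$ from another retrieval of the same message $W_k$. If $V$ and $V'$ jointly reveal a collection $T$ of other messages, then
\begin{align*}
H(V|W_k)\ \ge\ H(V|V')\ \ge\ H(T|V')\ =\ H(T).
\end{align*}
The left side is a lower bound on the randomness, and it equals $H(V)-L$. This line therefore replaces the joint entropy calculations of \cite{WU} as well as the appeal to \cite{SJ}. Our choice of $V'$ needs only one of the databases to have three queries. Hence it also settles query sets of sizes $3\times4$ and $3\times5$, which have $U<4$ and are not treated in the converse of \cite{WU}. The graph, the four-node configuration and, up to signs, the two achievable schemes are taken from \cite{WU,PSI}. We prove everything that we use about them.

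\section{Problem Formulation}
\subsection{Symmetric Private Information Retrieval}
We use the two-database model of \cite{WU}. The messages $W=(W_k)_{k\in\mathbb{Z}_K}$ are independent and uniform on $\mathbb{F}_q^L$, where $\mathbb{F}_q$ is any finite field and $L\ge1$. Entropies are in $q$-ary units, and $W_{\bar k}$ stands for all messages except $W_k$. The user's randomness $\mathcal{F}$, the databases' common randomness $\mathcal{R}$, and $W$ are discrete and mutually independent.

To request $W_k$, the user sends $X^{[k]}$ to database 1 and $Y^{[k]}$ to database 2; both are functions of $\mathcal{F}$. Database 1 answers a query $x$ with $A_x$, and database 2 answers a query $y$ with $B_y$. Every $A_x$ and $B_y$ is a function of $(W,\mathcal{R})$, so all possible answers are defined on one probability space. We call $V_{xy}=(A_x,B_y)$ a \emph{view}, and write $V^{[k]}$ for the view at the random pair $(X^{[k]},Y^{[k]})$. For all $k$ and $k'$, a scheme must satisfy
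\begin{align}
\text{[reliability]}\quad & H(W_k|\mathcal{F},V^{[k]})=0, \label{rel}\\
\text{[user privacy]}\quad & X^{[k]}\sim X^{[k']},\quad Y^{[k]}\sim Y^{[k']}, \label{up}\\
\text{[database privacy]}\quad & I(W_{\bar k};\mathcal{F},V^{[k]})=0. \label{dp}
\end{align}
In \cite{WU}, user privacy is stated for the joint law of a query, its answer, $W$ and $\mathcal{R}$. That is equivalent to \eqref{up}, because the queries are independent of $(W,\mathcal{R})$.

Let $\mathcal{X}$ and $\mathcal{Y}$ be the sets of queries sent to the two databases with positive probability. The upload cost is
\begin{align}
U=\log_2|\mathcal{X}|+\log_2|\mathcal{Y}|.
\end{align}
The download cost $D$ counts the symbols in the two answers. If their lengths depend on the queries, either the maximum or the mean may be taken, since we use only
\begin{align}
D\ge H(V^{[k]}|\mathcal{F}). \label{down}
\end{align}
We assume neither uniform queries nor linear answers.

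\subsection{Bipartite Graph Representation}\label{graph}
Take $\mathcal{X}$ and $\mathcal{Y}$ as the two sets of nodes. A pair $(x,y)$ is a \emph{link of color $k$} if $(X^{[k]},Y^{[k]})=(x,y)$ with positive probability. Fixing $\mathcal{F}$ fixes the queries and leaves the law of $(W,\mathcal{R})$ unchanged. Thus \eqref{rel} and \eqref{dp} hold if and only if every link $(x,y)$ of color $k$ satisfies
\begin{align}
H(W_k|V_{xy})=0,\qquad I(W_{\bar k};V_{xy})=0. \label{link}
\end{align}
For the same reason, the right side of \eqref{down} is an average of $H(V_{xy})$ over links. A lower bound on $H(V_{xy})$ for all links is therefore a lower bound on $D$.

By \eqref{link}, \emph{each link has only one color}. By \eqref{up}, \emph{each node meets a link of every color}. In particular, $|\mathcal{X}|,|\mathcal{Y}|\ge K$.

\begin{remark}
Let $f_k(x,y)=1$ exactly when $(x,y)$ has color $k$. Then \eqref{link} expresses validity and security for conditional disclosure of multiple secrets, with the undisclosed secrets protected jointly as in \cite[(20)]{WU}. Condition \eqref{up} says that neither input reveals anything about $k$. So the reformulation above is the equivalence of \cite[Thm.~1]{WU}.
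\end{remark}

\section{Main Results}
The following lemma supplies every lower bound on download and randomness in this paper.

\begin{lemma}\label{cross}
Let $(x,y)$ and $(x',y')$ be links of the same color $k$. Suppose that the crossed pairs $(x',y)$ and $(x,y')$ include links of $m$ distinct colors other than $k$. Then
\begin{align}
H(V_{xy})\ge(m+1)L,\qquad H(\mathcal{R})\ge mL.
\end{align}
\end{lemma}

\begin{Proof}
Put $V=V_{xy}$ and $V'=V_{x'y'}$, and let $T$ consist of the messages of those $m$ colors. Then
\begin{align}
H(V|W_k)\ \ge\ H(V|V')\ \ge\ H(T|V')\ =\ mL. \label{key}
\end{align}
The first step holds because $V'$ determines $W_k$. The second holds because $(V,V')$ contains both crossed views, and so determines $T$. The last holds because $V'$ is independent of $W_{\bar k}$. It follows that
\begin{align}
H(V)&=L+H(V|W_k)\ge(m+1)L, \label{cd}\\
H(\mathcal{R})&\ge H(V|W)=H(V|W_k)\ge mL, \label{cr}
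\end{align}
where \eqref{cd} uses that $V$ determines $W_k$. In \eqref{cr}, we use that $V$ is a function of $(W,\mathcal{R})$, and that $(V,W_k)$, being a function of $V$, is independent of $W_{\bar k}$.
\end{Proof}

\begin{remark}
The first step of \eqref{key} is a form of the familiar fact that a common function of two variables has entropy at most their mutual information \cite{GK}. The reductions to $H(V|W_k)$ in \eqref{cd} and \eqref{cr} are also known; see \cite[Lemma~2]{LS} and \cite[(39)--(44)]{WU}, respectively. The simplification lies in bounding $H(V|W_k)$ directly by \eqref{key}.
\end{remark}

\begin{example}\label{square}
Let $K=3$ and $\mathcal{X}=\mathcal{Y}=\mathbb{Z}_3$, and give $(x,y)$ the color $k=x+y$. The link $(x+1,y-1)$ also has color $k$, while the crossed pairs have colors $k+1$ and $k-1$. Lemma~\ref{cross} with $m=2$ gives $D\ge3L$ and $H(\mathcal{R})\ge2L$. This is the graph used at $U=2\log_2 3$ in \cite{WU}.
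\end{example}

\section{Exact Upload-Download Region for $N=2$, $K=3$}
We now apply Lemma~\ref{cross} to arbitrary schemes, with $m=2$ when $U<4$ and with $m=1$ in general. Theorems~\ref{first} and~\ref{second} below contain \cite[Thm.~2]{WU} and \cite[Thm.~3]{WU}, respectively.

\begin{theorem}\label{first}
For $N=2$ and $K=3$, every SPIR scheme with $U<4$ has $D\ge3L$ and $H(\mathcal{R})\ge2L$. There is a scheme with $U=2\log_2 3$ that meets both bounds.
\end{theorem}

\begin{Proof}
We begin with the converse. Since $|\mathcal{X}||\mathcal{Y}|<16$, one query set has exactly three elements, say $\mathcal{X}$. Each node $v\in\mathcal{Y}$ is then linked to all three nodes $u\in\mathcal{X}$, with three different colors $c(u,v)$. Let $Y$ have the common law of the $Y^{[k]}$. When $W_k$ is requested, the first query is $u$ exactly when $c(u,Y^{[k]})=k$. Hence
\begin{align}
\Pr[c(u,Y)=k]=\Pr[X^{[k]}=u]=\tfrac13, \label{third}
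\end{align}
where the value is $\frac13$ because the middle term does not depend on $k$ and the left term sums to $1$ over $k$.

Fix any link $(x,y)$. Write $\mathcal{X}=\{x,x',x''\}$, and let $k,j,\ell$ be the colors joining these nodes, in order, to $y$. By \eqref{third}, the sets
\begin{align}
\{v:c(x'',v)=\ell\}\quad\text{and}\quad\{v:c(x',v)=k\}
\end{align}
have equal probability. The node $y$ has positive probability and lies only in the first, so some node $y'$ lies only in the second. At $y'$, the color $k$ goes to $x'$, and the color $\ell$ does not go to $x''$, so it goes to $x$. Thus $(x',y')$ has color $k$, and the crossed pairs $(x',y)$ and $(x,y')$ have colors $j$ and $\ell$. Lemma~\ref{cross} with $m=2$ gives both bounds.

For achievability, we use the graph of Example~\ref{square}. The user draws $x$ uniformly from $\mathbb{Z}_3$ and sets $y=k-x$, so each query is uniform for every $k$. Let $\mathcal{R}=(S_0,S_1,S_2)$ be uniform among the triples of vectors in $\mathbb{F}_q^L$ with sum zero, so that $H(\mathcal{R})=2L$. The answers are
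\begin{align}
A_x=(W_{x+t}-W_t-S_t)_{t\in\mathbb{Z}_3},\qquad B_y=W_y+S_y. \label{ach}
\end{align}
The entries of $A_x$ sum to zero, so only two are transmitted and $D=3L$. Adding $B_y$ to entry $y$ of $A_x$ gives $W_k$. This proves reliability, and shows that the view is a function of $(A_x,W_k)$. For each value of $W$, the answer $A_x$ is a uniform zero-sum triple. Hence $A_x$ is independent of $W$, and the view is independent of $W_{\bar k}$, as \eqref{link} requires.
\end{Proof}

\begin{theorem}\label{second}
For $N=2$ and $K=3$, every SPIR scheme has $D\ge2L$ and $H(\mathcal{R})\ge L$. There is a scheme with $U=4$ that meets both bounds.
\end{theorem}

\begin{Proof}
For the converse, fix any link $(x,y)$, of color $k$. Since each node meets every color, there is a link $(x',y)$ of another color, and then a link $(x',y')$ of color $k$. Apply Lemma~\ref{cross} with $m=1$.

For achievability, let $\mathcal{X}$ and $\mathcal{Y}$ be the even-weight and odd-weight vertices of the cube $\{0,1\}^3$, so that $U=4$. Let $\mathcal{R}=S$ be uniform on $\mathbb{F}_q^L$. Either database answers a vertex $v$ with
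\begin{align}
S+v_0W_0+v_1W_1+v_2W_2. \label{cube}
\end{align}
Thus $D=2L$ and $H(\mathcal{R})=L$. The user draws $x$ uniformly from $\mathcal{X}$ and flips bit $k$ to get $y$, which is uniform on $\mathcal{Y}$. The answers differ by $\pm W_k$, with a sign known to the user. So the view determines $W_k$ and is a function of $(A_x,W_k)$. As $A_x$ is independent of $W$, \eqref{link} follows.
\end{Proof}

\begin{remark}
In characteristic two, \eqref{ach} is the scheme of \cite[(54)--(56)]{WU}; the signs make it valid over every finite field. The scheme \eqref{cube} is that of \cite[(57)--(60)]{WU}, indexed by the cube; see also \cite[Sec.~7.2]{PSI}.
\end{remark}

Every scheme has $U\ge2\log_2 3$ by Section~\ref{graph}. Using Theorem~\ref{first} for $U<4$ and Theorem~\ref{second} for $U\ge4$, we obtain the whole region.

\begin{corollary}
For $N=2$ and $K=3$, an SPIR scheme with $U\le u$, $D\le d$ and $H(\mathcal{R})\le\rho$ exists if and only if $(u,d,\rho)$ is coordinatewise at least one of
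\begin{align}
(2\log_2 3,\ 3L,\ 2L)\qquad\text{and}\qquad(4,\ 2L,\ L).
\end{align}
For $L=1$, the least value of $U+D$ at $U=2\log_2 3$ is $2\log_2 3+3$, and the least value over all schemes is $6$. Here each downloaded symbol counts as one unit, as in \cite{WU}, so these totals are in bits when $q=2$.
\end{corollary}

\begin{thebibliography}{9}
\bibitem{GIKM}
Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin. Protecting data privacy in private information retrieval schemes. In \emph{ACM STOC}, May 1998.

\bibitem{SJ}
H.~Sun and S.~A. Jafar. The capacity of symmetric private information retrieval. \emph{IEEE Trans. on Info. Theory}, 65(1):322--329, January 2019.

\bibitem{ZWSF}
Y.~Zhou, Q.~Wang, H.~Sun, and S.~Fu. The minimum upload cost of symmetric private information retrieval. In \emph{IEEE ISIT}, June 2020.

\bibitem{PSI}
Z.~Wang, K.~Banawan, and S.~Ulukus. Private set intersection: A multi-message symmetric private information retrieval perspective. \emph{IEEE Trans. on Info. Theory}, 68(3):2001--2019, March 2022. Numbering follows arXiv:1912.13501.

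\bibitem{WU}
Z.~Wang and S.~Ulukus. Communication cost of two-database symmetric private information retrieval: A conditional disclosure of multiple secrets perspective. In \emph{IEEE ISIT}, 2022. Numbering follows arXiv:2201.12327.

\bibitem{LS}
Z.~Li and H.~Sun. Conditional disclosure of secrets: A noise and signal alignment approach. Available at arXiv:2002.05691.

\bibitem{RSPIR}
Z.~Wang and S.~Ulukus. Digital blind box: Random symmetric private information retrieval. Available at arXiv:2205.07828.

\bibitem{GK}
P.~G\'acs and J.~K\"orner. Common information is far less than mutual information. \emph{Problems of Control and Information Theory}, 2(2):149--162, 1973.
\end{thebibliography}

\end{document}
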